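\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{From Finite Loss Tables to Uncomputable Learners:\\ The Price of Computability in Multi-Objective Online Learning}
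\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regret bound is usually read as a promise that some algorithm attains it. We show that this reading can fail for an online learning problem given by finitely many rational numbers. In our setting, a learner who does not know the time horizon is charged the largest of several cumulative losses and is compared with the best of finitely many fixed actions.

We construct such a problem, with binary outcomes, in which some strategy has expected regret $O(\sqrt T)$, while the worst expected regret $\Reg(T)$ of any randomized algorithm up to time $T$ satisfies $\sum_T\Reg(T)/T^2=\infty$. In particular, no algorithm attains $O(T/(\log T)^{1+\varepsilon})$. This threshold is exact. For every computable non-decreasing $r$ with $\sum_T r(T)/T^2=\infty$, every finite problem that admits sublinear regret has an algorithm with expected regret $O(\sqrt T+r(T))$. The oracles that restore the rate $\sqrt T$ on all these problems are precisely those that compute a consistent completion of Peano arithmetic. We also exhibit a non-convex semialgebraic set in a finite game that is approachable in Blackwell's uniform almost-sure sense, but that no algorithm approaches at any computable rate in that sense.
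\end{abstract}

\section{Introduction}

Caro \cite{Car21} proved that learnability is undecidable in several standard models when the hypothesis class is described by a program. His proofs hide a Turing machine or a formal system in the question of whether the class is finite, and he stresses that they depend on this representation. Among his open questions, he asks how online learning relates to the games of Rabin \cite{Rab57} and Jones \cite{Jon82}, in which a player can win but has no computable winning strategy.

These two points suggest the question that we study: \emph{If a learning problem is entirely finite, can an algorithm learn it as well as an arbitrary strategy can?} By ``entirely finite'' we mean that there are finitely many actions, outcomes and hypotheses, and that the losses are listed in a table. The rules mention no program, no hidden state and no unbounded move.

For a single cumulative loss, the rate $\sqrt T$ has been known to be algorithmic since Hannan \cite{Han57}. We consider the next simplest criterion, the largest of several cumulative losses, for learners that do not know the horizon. Here the answer is negative. Restricting to algorithms can raise the regret from $\sqrt T$ to nearly $T/\log T$, however much time and memory they use. We also determine exactly how large this loss can be.

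\subsection{Overview of the Results}

Call a finite problem \emph{learnable} if some strategy, computable or not, has sublinear expected regret. Every learnable problem admits regret $O(\sqrt T)$, and an algorithm attains this rate if it is told $T$ in advance (Corollary~\ref{CrlSqrt}).

Our main result concerns algorithms that are not told $T$. Let $r$ be computable and non-decreasing with $r(T)\ge\sqrt T$. We prove (Corollary~\ref{CrlThreshold}):
\[
\begin{array}{c}\text{every learnable finite problem has a randomized}\\ \text{algorithm with expected regret }O(r(T))\end{array}
\quad\Longleftrightarrow\quad \sum_{T\ge1}\frac{r(T)}{T^2}=\infty .
\]
Thus $T/\log T$ and $T/(\log T\log\log T)$ can always be attained, and $T/(\log T)^{1+\varepsilon}$ cannot. A single problem $\Pi^*$, with two outcomes and two comparison actions, rules out all convergent series at once, including uncomputable ones (Theorem~\ref{ThmLower}). Every strategy for $\Pi^*$ with regret $O(T/(\log T)^{1+\varepsilon})$ computes a complete consistent extension of Peano arithmetic, and any such extension suffices for regret $O(\sqrt T)$ (Theorem~\ref{ThmOracle}).

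The construction also applies to Blackwell approachability. It is classical that a closed set which can be approached at all can be approached at rate $T^{-1/2}$. We show that this theorem has no effective version. For a certain approachable union of four rational polytopes, no algorithm achieves expected distance $O((\log T)^{-1-\varepsilon})$ (Corollary~\ref{CrlPolytopes}). For a certain approachable semialgebraic set, no algorithm has a computable modulus of uniform almost-sure convergence (Theorem~\ref{ThmModulus}).

The series arises as follows. We use the averages of the learner's past actions as the memory of a machine, which the adversary operates through the frequency of the outcomes. Each instruction multiplies the elapsed time by a bounded factor. A learner with regret $r$ can alter the memory illegally by about $r(2^l)/2^l$ near time $2^l$, so its lifetime budget for corrections is comparable to $\sum_T r(T)/T^2$. We make the learner store answers to questions that no algorithm can always answer correctly, and a wrong answer must eventually be paid for from this budget. Conversely, an infinite budget lets an algorithm abandon its plan infinitely often, provided that it does so at random times.

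\subsection{Related Work}

Undecidability of learnability was established in \cite{BHM19} through set theory and in \cite{Car21} through computable classes. Computable learners were studied for PAC learning in \cite{AAB20,Ste22,DKRS23} and for online learning in \cite{HB23,KS25}. These works separate learnability from computable learnability by means of infinite classes on infinite domains. Likewise, the moves in the games of \cite{Rab57,Jon82} are arbitrary integers. For finite repeated games, \cite{NZ96} gave computable strategies without a computable best response. There, the computation is carried by a fixed opponent's program. Our lower bound is for the worst-case regret in a fixed table.

Regret for non-additive criteria was developed in \cite{EKMM09,RST11}. For such criteria the best fixed decision in hindsight may be unattainable by any strategy. This was shown in \cite{MTY09} for constrained rewards and in \cite{MPS14} for the largest of two losses. Their adversaries change behaviour over long phases, an idea that we reuse. Approachability is due to \cite{Bla56}; see \cite{Per14} for a survey. Computational obstacles in this area include NP-hardness of testing approachability \cite{MT09} and running-time lower bounds for learners with an optimization oracle \cite{HK16}. Those results concern resources as the game grows, whereas ours concern one game and unlimited resources.

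Several of our tools are known. Evaluating Diophantine polynomials by matrix products is a standard device; see, e.g., \cite{BHH08}. Lemma~\ref{LmmGuide} is the extremal shift method of \cite{KS88}, and a closely related step appears in \cite{BS15}. Its consequence that sublinear regret implies regret $O(\sqrt T)$ parallels \cite{Hou71,Spi02}. The waiting argument in Lemma~\ref{LmmDiagonal} resembles cost function constructions in computability theory \cite{Nie09}, and randomly shifted restart schedules are familiar from competitive analysis.

\subsection{Structure of the Paper}

Section~\ref{SctPrelim} introduces the learning model. Section~\ref{SctMachines} turns machines with linear instructions into loss tables. Section~\ref{SctPrice} proves the lower bound, the matching upper bound, and the consequences for oracles and approachability. Section~\ref{SctConclusion} lists open questions. Appendix~\ref{AppFacts} states the results from computability theory that we use.

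\section{Preliminaries on Online Learning}\label{SctPrelim}

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. \emph{The cube} is $[-1,1]^n$, in the dimension given by the context.

\subsection{Finite Problems and Regret}

\begin{definition}[Finite problems]
A \emph{finite problem} consists of finite sets $A$ of actions and $Y$ of outcomes, a non-empty set $H\subseteq A$ of experts, and losses $L_1,\dots,L_K:A\times Y\to\Q$. In round $t$, the learner and the adversary simultaneously choose $a_t\in A$ and $y_t\in Y$, and both choices are revealed. The \emph{regret} after $T$ rounds is
\[
R_T=\max_{i\le K}\sum_{t\le T}L_i(a_t,y_t)-\min_{h\in H}\max_{i\le K}\sum_{t\le T}L_i(h,y_t).
\]
\end{definition}

Let $N_T(a,y)$ count the rounds $t\le T$ with $(a_t,y_t)=(a,y)$. Then $R_T=G(N_T)$ for a function $G:\R_{\ge0}^{A\times Y}\to\R$ that is positively homogeneous, Lipschitz, and computable to any precision at integer points. We call any function with these three properties a \emph{criterion}, and we let $\Gamma\in\N$ be a Lipschitz constant for the Euclidean norm. Our upper bounds hold for all criteria.

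\subsection{Learners and Computable Learners}

Both players may randomize and may react to the past. We describe a learner $\sigma$ by the probabilities $\sigma(a_1,\dots,a_t\mid y_1,\dots,y_{t-1})$ of its action sequences. These are arbitrary numbers in $[0,1]$ such that summing over $a_t$ gives the corresponding number for $t-1$, which is $1$ for the empty sequence. The learners thus form a compact set in the product topology.

\begin{definition}[Learnability and computability]
For a learner $\sigma$, let
\[
\Reg_\sigma(T)=\max_{0\le t\le T}\ \sup_{\mathrm{adversaries}}\E\,G(N_t).
\]
The problem, or the criterion, is \emph{learnable} if $\Reg_\sigma(T)=o(T)$ for some $\sigma$. A learner is \emph{computable} if a Turing machine approximates its probabilities to any requested precision. Computability from an oracle is defined in the same way.
\end{definition}

Every randomized algorithm that almost surely returns an action in each round is a computable learner: for fixed outcomes, the probabilities of its action sequences can be approximated from below and sum to one. Conversely, a computable learner can be sampled using fair coins.

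The function $\Reg_\sigma$ is non-negative and non-decreasing. The supremum in its definition is attained by one of finitely many deterministic $t$-round adversaries, and against each of them the expectation is linear in finitely many of the probabilities. Hence $\Reg_\sigma(T)$ is continuous in $\sigma$ and computable from $\sigma$.

\subsection{Approachability}

Let $g:A\times Y\to\Q^n$, let $\bar g_T=\frac1T\sum_{t\le T}g(a_t,y_t)$, and let $S\subset\R^n$ be compact and non-empty. A learner \emph{approaches $S$ with modulus $\varepsilon\mapsto T_\varepsilon$} if, for every rational $\varepsilon>0$ and every adversary,
\[
\mathbb P\Big[\sup_{T\ge T_\varepsilon}\dist(\bar g_T,S)\ge\varepsilon\Big]\le\varepsilon .
\]
If such a learner exists, $S$ is \emph{approachable}. We quote the following result only for comparison.

\begin{theorem}[{\cite{Bla56,Hou71,Spi02}; see \cite[Theorems 1.1 and 1.2]{Per14}}]\label{ThmBlackwell}
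If $S$ is approachable, then some learner achieves $\E\dist(\bar g_T,S)=O(T^{-1/2})$ and has modulus $T_\varepsilon=O(\varepsilon^{-3})$.
\end{theorem}

\section{From Linear Machines to Loss Tables}\label{SctMachines}

\subsection{The Construction}

\begin{definition}[Linear machines]
A \emph{linear machine} $\M$ has state space $\R^d$ and instructions $F_0,\dots,F_{k-1}\subseteq\R^d\times\R^d$. Each $F_i$ is given by finitely many rational inequalities $f(u,v)=f_0+f_u\cdot u+f_v\cdot v\le0$, scaled so that the absolute values of all coefficients of $f$ sum to at most $1$. We require that $(0,b_i)\in F_i$ for some rational $b_i$ in the cube.

The machine is \emph{safe} if there is a non-empty subset $C$ of the cube such that, for all $u\in C$ and all $i$, some $v\in C$ satisfies $(u,v)\in F_i$.
\end{definition}

A \emph{program} is a finite or infinite sequence of instructions, and a \emph{run} is any sequence of states $X_0,X_1,\dots$ of matching length. The \emph{violation} of step $p$ is the maximum of $0$ and the numbers $f(X_{p-1},X_p)$, where $f$ ranges over the inequalities of the $p$th instruction. The violation of a run is the sum over its steps. It is a convex function of the run.

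We place $k$ copies of the machine side by side. Let $D=kd$, write $u\in\R^D$ in blocks $u_0,\dots,u_{k-1}$, and let $b=(b_0,\dots,b_{k-1})$. Let $P$ move block $i$ to position $i+1$ modulo $k$. Consider three families of affine functions of $(u,v)\in\R^D\times\R^D$:
\begin{itemize}
\item $\F_1$ consists of the coordinates of $\pm(v-u)/2$;
\item $\F_2$ consists of the coordinates of $\pm(v-Pu)/2$;
\item $\F_3$ consists of the functions $f(u_i,v_i)$, for all $i$ and all inequalities $f$ of $F_i$.
\end{itemize}

The outcomes will be $0$ and $1$, and $n_0,n_1$ will count their occurrences. We want to enforce $\F_j$ when $n_1/n_0=\rho_j$, where $(\rho_1,\rho_2,\rho_3)=(1,5,9)$. For this purpose, define
\[
\mu_i=2\sum_{j\le i}(n_1-\rho_jn_0)-2\sum_{j>i}(n_1-\rho_jn_0)\quad(0\le i\le3),\qquad m=\max_i\mu_i,\qquad m_j=\frac{\mu_{j-1}+\mu_j}{2}.
\]
For $n_0,n_1\ge0$ we have $m=2\sum_j|n_1-\rho_jn_0|$, and therefore
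\begin{equation}\label{EqSlack}
m-m_j\ge2\,|n_1-\rho_jn_0|,\qquad\text{and}\qquad m=m_j\ \text{ if }n_1=\rho_jn_0 .
\end{equation}

\begin{definition}[The problem $\Pi_\M$]\label{DffTable}
Let $Y=\{0,1\}$. Actions are vectors $a=(a^0,a^1)\in\R^D\times\R^D$. The experts are $(0,0)$ and $(0,b)$, and the other actions are $\pm20D$ times the standard basis vectors of $\R^{2D}$. Put
\[
U=\sum_{t\le T:\,y_t=0}a_t^0,\qquad V=\sum_{t\le T:\,y_t=1}a_t^1 .
\]
The cumulative losses are $\mu_0,\dots,\mu_3$ and, for $j=1,2,3$ and $f\in\F_j$,
\[
m_j+\hat f,\qquad\text{where }\ \hat f=f_0n_0+f_u\cdot U+f_v\cdot V/\rho_j .
\]
We denote their maximum by $\Phi=\Phi(n_0,n_1,U,V)$.
\end{definition}

Each round adds $(1,0,a^0,0)$ or $(0,1,0,a^1)$ to $(n_0,n_1,U,V)$, and all the listed expressions are linear. So they are indeed cumulative sums of finitely many rational loss tables. Clearly $\Phi\ge m$.

\begin{lemma}\label{LmmSlack}
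Let $n_0>0$, $n_1\geq 0$ and $\rho=n_1/n_0$. Suppose that $u,v$ lie in the cube and that $f(u,v)\le|\rho-\rho_j|$ for all $j$ and $f\in\F_j$. Then $\Phi(n_0,n_1,n_0u,n_1v)=m$. Consequently, the regret in $\Pi_\M$ is $R_T=\Phi-m\ge0$.
\end{lemma}

\begin{proof}
We have $\hat f=n_0f(u,v)+(n_1/\rho_j-n_0)\,f_v\cdot v\le2|n_1-\rho_jn_0|$, so the first claim follows from \eqref{EqSlack}. Every $f$ is at most $1$ on the cube. Hence the hypothesis holds for $(u,v)=(0,0)$ if $\rho\le7$, and for $(u,v)=(0,b)$ if $\rho\ge7$. The better expert therefore has cost exactly $m$. By continuity this extends to $n_0=0$.
\end{proof}

\begin{remark}
No action sequence has cost below $m$. So the regret is unchanged if we compare with the best fixed mixed action, as in \cite{MPS14}, or even with the best action sequence. A common shift and rescaling moves all losses into $[0,1]$ and only multiplies the regret by a constant.
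\end{remark}

\subsection{Safe Machines Give Learnable Problems}

\begin{proposition}\label{PrpTracking}
If $\M$ is safe, then $\Pi_\M$ has a learner with $\Reg_\sigma(T)=O(\sqrt T)$.
\end{proposition}

\begin{proof}
Let $C$ witness safety. The instructions are convex, so $\conv C$ is a witness too. The set $W=(\conv C)^k$ is convex, has diameter at most $2$, and satisfies $PW=W$. Choose a map $M_3:W\to W$ with $f(u,M_3(u))\le0$ for all $f\in\F_3$, and let $M_1=\mathrm{id}$ and $M_2=P$. Put
\[
d_1(\rho)=|\rho-1|,\qquad d_2(\rho)=|\rho-5|,\qquad d_3(\rho)=\max\{9-\rho,0\}.
\]
Write $\tilde n_y=n_y+1$ and $\rho=\tilde n_1/\tilde n_0$. The learner maintains $u,v\in W$ such that
\begin{equation}\label{EqInvariant}
\|v-M_j(u)\|\le d_j(\rho)\qquad(j=1,2,3).
\end{equation}
Initially $\rho=1$, and any $u=v=u^*\in W$ will do.

Suppose that the next outcome changes $\rho$ to $\rho'$. The sets $\{d_j<2\}$ are pairwise disjoint, and condition $j$ is automatic when $d_j(\rho')\ge2$. So at most one condition $j$ needs repair, and repairing it within $W$ does not affect the others. If no condition fails, we keep $u$ and $v$. Otherwise condition $j$ fails by an amount $e$ with $0<e\le d_j(\rho)-d_j(\rho')\le|\rho-\rho'|$.
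\begin{itemize}
\item If the outcome is $1$, then $\rho'=\rho+1/\tilde n_0$. Since $d_j$ decreased, $\rho<9$. We keep $u$ and move $v$ by distance $e$ towards $M_j(u)$.
\item If the outcome is $0$, then $\rho-\rho'=\rho'/\tilde n_0$. Since $d_3$ cannot have decreased, $j\in\{1,2\}$ and $\rho'<7$. We keep $v$ and move $u$ by distance $e$ towards $M_j^{-1}(v)$. This repairs the condition because $M_j$ is a linear isometry.
\end{itemize}

Before each round, let $u'$ be the value that $u$ would take after outcome $0$, and let $v'$ be the value that $v$ would take after outcome $1$. Set
\[
\bar a^0=u'+\tilde n_0(u'-u),\qquad \bar a^1=v'+\tilde n_1(v'-v).
\]
The two cases give $\|\bar a^0\|\le8$ and $\|\bar a^1\|\le10$. Thus $(\bar a^0,\bar a^1)$ has $\ell_1$-norm at most $20D$, and the learner can draw an action with this mean.

The means telescope: $\sum_{y_t=0}\bar a^0_t=\tilde n_0u-u^*$ and $\sum_{y_t=1}\bar a^1_t=\tilde n_1v-u^*$. Given the past, $a_t$ is independent of $y_t$. Hence
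\begin{equation}\label{EqIdeal}
(n_0,n_1,U,V)=(\tilde n_0,\tilde n_1,\tilde n_0u,\tilde n_1v)-(1,1,u^*,u^*)+\Delta_T,
\end{equation}
where $\Delta_T$ is a martingale with bounded increments and $\Delta_0=0$. For $f\in\F_j$, \eqref{EqInvariant} gives $f(u,v)\le\|v-M_j(u)\|\le|\rho-\rho_j|$. By Lemma~\ref{LmmSlack}, the Lipschitz function $\Phi-m$ vanishes at the first vector on the right of \eqref{EqIdeal}. So $R_T=O(1+|\Delta_T|)$, which has expectation $O(\sqrt T)$.
\end{proof}

The map $M_3$ need not be computable. The rest of the paper exploits this.

\subsection{Learners with Small Regret Run the Machine}

The vector $U$ is frozen while the outcome is $1$, and $V$ is frozen while the outcome is $0$. The adversary can therefore pass information back and forth between them.

Suppose that $n_0=n_1=n\ge1$. For $j\in\{2,3\}$, a \emph{$j$-sweep} consists of $(\rho_j-1)n$ ones followed by equally many zeros. At its midpoint $n_1=\rho_jn_0$, and at its end $n_1=n_0$ again. We call these two times \emph{checkpoints}.

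To \emph{execute a program}, the adversary first places a mark on block $0$. For each instruction $F_i$, it performs $2$-sweeps, advancing the mark cyclically by one position each time, until the mark is on block $i$. It then performs one $3$-sweep. Let $X_p$ be the marked block of $U/n_0$ after $p$ instructions.

\begin{lemma}\label{LmmRun}
For every sequence of actions, the run $X_0,X_1,\dots$ has violation at most $40\sum_TR_T/T$, where $T$ ranges over the checkpoints. Each interval $[2^l,2^{l+1})$ contains at most two checkpoints.
\end{lemma}

\begin{proof}
Put $\epsilon_T=10R_T/T$. If $n_1=\rho_jn_0$ at time $T$, then $T\le10n_0$, and \eqref{EqSlack} gives
\[
f(U/n_0,V/n_1)=\hat f/n_0\le R_T/n_0\le\epsilon_T\qquad(f\in\F_j).
\]
Consider a $j$-sweep with checkpoints $T<T'$. Let $u$ and $u'$ be the values of $U/n_0$ before and after it, and let $v$ be the value of $V/n_1$ at time $T$. Then $U/n_0=u$ at time $T$, and $V/n_1=v$ at time $T'$. Therefore $f(u,v)\le\epsilon_T$ for $f\in\F_j$, and $\|u'-v\|\le2\epsilon_{T'}$. It follows that
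\[
f(u,u')\le\epsilon_T+2\epsilon_{T'}\qquad(f\in\F_j).
\]
So a $2$-sweep changes the marked block by at most $2(\epsilon_T+2\epsilon_{T'})$, and a $3$-sweep applies the intended instruction to it with violation at most $\epsilon_T+2\epsilon_{T'}$. Every $f$ is $1$-Lipschitz for the maximum norm, so the total violation is at most $4\sum_T\epsilon_T$.

For the last claim, note that time at least triples between the end of one sweep and the midpoint of the next.
\end{proof}

\subsection{Testing Infinitely Many Inequalities}

We divide the state of a machine into registers. An instruction copies every register that it does not explicitly assign. Assignments and copies are written as pairs of inequalities. The next lemma shows that finitely many instructions can test a recursively enumerable list of inequalities.

\begin{lemma}\label{LmmTester}
Let $E$ be a recursively enumerable set of rational linear forms on $\R^n$, and let
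\[
Z_E=\{z\in\R^n:\ \|z\|\le z_1\le1,\ \ \psi(z)\le0\text{ for all }\psi\in E\}.
\]
To a register $z\in\R^n$ one can attach a scratch register and finitely many homogeneous instructions, none of which assigns $z$, with the following properties.
\begin{enumerate}[(i)]
\item There is a non-empty subset $\mathcal T$ of the cube such that, if $z\in Z_E$ and the scratch register lies in $\mathcal T$, each of these instructions can be applied without violation and leaves the scratch register in $\mathcal T$.
\item From $\psi\in E$ one can compute a finite program $\pi_\psi$ and a number $\kappa_\psi$ such that, in every run of $\pi_\psi$ with violation $\eta$, the initial value of $z$ satisfies $\psi(z)\le\kappa_\psi\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integer vectors that are positive multiples of elements of $E$ form a recursively enumerable set. By Theorem~\ref{ThmMRDP}, this set equals $\{\bar x:x\in\Z^{n'},\ p(x)=0\}$ for an integer polynomial $p$, where $\bar x$ denotes the first $n$ coordinates of $x$. Let
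\[
\vartheta(z,x)=\bar x\cdot z-z_1\,|\bar x|^2\,p(x)^2 .
\]
For $z\in Z_E$ and $x\in\Z^{n'}$ we have $\vartheta(z,x)\le0$. This is clear if $p(x)=0$. Otherwise $p(x)^2\ge1$, and $\bar x\cdot z\le z_1\sum_i|\bar x_i|\le z_1|\bar x|^2$.

Let $\nu(x)$ be the vector of all monomials of degree at most $2+2\deg p$. There is a rational linear form $\phi$ with $\vartheta(z,x)=\phi(z\otimes\nu(x))$. For each signed standard basis vector $e$ of $\Z^{n'}$, there is an integer matrix $S_e$ with $S_e(z\otimes\nu(x))=z\otimes\nu(x+e)$. Choose a positive integer $\Lambda$ such that every $S_e/\Lambda$ maps the cube into itself. The instructions for the scratch register $\zeta$ are
\[
\textsc{load}:\ \zeta\leftarrow z\otimes\nu(0),\qquad
\textsc{step}_e:\ \zeta\leftarrow S_e\zeta/\Lambda,\qquad
\textsc{test}:\ \text{require }\phi(\zeta)\le0 .
\]
For (i), let $\mathcal T$ consist of the points of the cube of the form $\tau\,z\otimes\nu(x)$ with $\tau\ge0$, $z\in Z_E$ and $x\in\Z^{n'}$.

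For (ii), search for $x$ with $p(x)=0$ such that $\bar x$ is a positive multiple of $\psi$. Let $\pi_\psi$ consist of \textsc{load}, then $\ell$ steps leading from $0$ to $x$, then \textsc{test}. If all assignments are exact, the tested number is $\Lambda^{-\ell}\,\bar x\cdot z$. The assignments are known linear maps, so in a run with violation $\eta$ the tested number differs from this by at most a computable multiple of $\eta$. The tested number is itself at most a computable multiple of $\eta$, which proves the claim.
\end{proof}

We call this device a \emph{tester for $E$}. Its sensitivity $1/\kappa_\psi$ may be extremely small. This will not matter, because a test can be repeated forever.

\section{The Price of Computability}\label{SctPrice}

\subsection{A Finite Problem on Which Every Algorithm Is Slow}

\begin{theorem}\label{ThmLower}
There is a finite problem $\Pi^*$ with two outcomes and two experts such that some learner has regret $O(\sqrt T)$, while every computable learner $\sigma$ satisfies
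\[
\sum_{T\ge1}\frac{\Reg_\sigma(T)}{T^2}=\infty .
\]
\end{theorem}

We first encode infinitely many questions as points of a paraboloid. Let $\Sigma=\{-1,1\}^4$. For words over $\Sigma$, define $\xi(\emptyset)=0$ and $\xi(w\gamma)=(\xi(w)+2\gamma)/3$, and put
\[
\lambda(w)=\big(1,\ \xi(w),\ |\xi(w)|^2/4\big)\in[-1,1]^6,\qquad c_w=9^{-\operatorname{len}(w)-1}.
\]
Let $\psi_w$ be the linear form on $\R^6$ with $\psi_w(1,\xi,|\xi|^2/4)=c_w-|\xi-\xi(w)|^2$ for all $\xi\in\R^4$.

\begin{lemma}\label{LmmWords}
\begin{enumerate}[(i)]
\item We have $\psi_w(\lambda(w))=c_w$, $\psi_w(\lambda(w'))\le0$ for $w'\ne w$, and $|\psi_w(z)|\le16\|z\|$.
\item There are rational matrices $Q_\gamma$ with $Q_\gamma\lambda(w)=\lambda(w\gamma)$, all of whose products have operator norm at most $4$ for the maximum norm.
\item The sum of $c_w$ over all words with any given prefix is infinite.
\end{enumerate}
\end{lemma}

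\begin{proof}
(i) We have $\|\xi(w)\|<1$, so each coordinate of $\xi(w\gamma)$ exceeds $1/3$ in absolute value and has the same sign as in $\gamma$. Remove the longest common suffix of two distinct words $w,w'$. Then either exactly one word is empty, or the last letters differ. In both cases the resulting points are more than $1/3$ apart. Each removed letter contracts this distance by a factor $3$, so $|\xi(w)-\xi(w')|^2\ge c_w$. The coefficients of $\psi_w$ are $c_w-|\xi(w)|^2$, $2\xi(w)$ and $-4$, whose absolute values sum to at most $16$.

(ii) If $\xi'=\beta\xi+\xi_0$ with $0<\beta\le1$ and $\|\xi_0\|\le1$, then $|\xi'|^2/4=\beta^2|\xi|^2/4+\beta\,\xi_0\cdot\xi/2+|\xi_0|^2/4$. So $(1,\xi',|\xi'|^2/4)$ is obtained from $(1,\xi,|\xi|^2/4)$ by a unique matrix, whose absolute row sums are at most $4$. Appending any word is a map of this form.

(iii) There are $16$ letters, and each letter divides the weight by $9$.
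\end{proof}

The weight $c_w$ will be the cost of correcting a wrong answer to question $w$, and $w\in B_o$ will mean that the answer $o$ is wrong. Fix two distinct letters $\gamma,\gamma'$, and let $W_i$ be the set of words with prefix $\gamma^i\gamma'$. The sets $W_0,W_1,\dots$ are disjoint. Assign distinct words $w_\chi\in W_0$ to the sentences $\chi$ of Peano arithmetic (PA) in a computable way.

\begin{lemma}\label{LmmDiagonal}
There are disjoint recursively enumerable sets $B_0,B_1\subset\Sigma^*$ with the following properties.
\begin{enumerate}[(i)]
\item For every computable $J:\Sigma^*\times\N\to\{0,1\}$ and every computable sequence of rationals $\beta_l\ge0$ with $\sum_l\beta_l<\infty$, there are $w$ and $s$ with $w\in B_{J(w,s)}$ and $\sum_{l\ge s}\beta_l<c_w$.
\item If PA proves $\chi$, then $w_\chi\in B_0$. If PA refutes $\chi$, then $w_\chi\in B_1$.
\end{enumerate}
\end{lemma}

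\begin{proof}
On $W_0$ we enumerate exactly what (ii) demands. Let the numbers $i\ge1$ index all pairs of programs, read as candidates for $J$ and $\beta$. For each $i$, list $W_i$ as $w_1,w_2,\dots$, set $s_1=0$, and carry out the following stages. At stage $n$, compute $o=J(w_n,s_n)$ and put $w_n$ into $B_o$. Then search for $s_{n+1}>s_n$ such that
\[
\sum_{s_n\le l<s_{n+1}}\beta_l\ge c_{w_n}/2 .
\]
We run these procedures in parallel, and some of them may stall forever. No word is put into both sets.

Suppose that $i$ indexes a pair as in (i). If all its stages ended, Lemma~\ref{LmmWords}(iii) would give $\sum_l\beta_l=\infty$. So the search at some stage $n$ never ends, and $(w,s)=(w_n,s_n)$ is as required.
\end{proof}

\begin{definition}[The problem $\Pi^*$]
The machine $\M^*$ has registers $q,z^0,z^1\in\R^6$. For $o=0,1$, the register $z^o$ carries a tester for $E_o=\{\psi_w:w\in B_o\}$. The remaining instructions are
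\[
\textsc{start}:\ q\leftarrow\lambda(\emptyset),\qquad
\textsc{append}_\gamma:\ q\leftarrow Q_\gamma q,
\]
and \textsc{commit}, which assigns to $z^0,z^1$ arbitrary new values subject to $z^0+z^1=q$. We let $\Pi^*=\Pi_{\M^*}$.
\end{definition}

All instructions except \textsc{start} are homogeneous, so the points $b_i$ exist. The machine is safe. Indeed, let $C$ consist of the states in which $q=\lambda(w)$ for some $w$, each $z^o$ lies in $Z_{E_o}$, and the scratch registers are as in Lemma~\ref{LmmTester}(i). For \textsc{commit}, choose $o$ with $w\notin B_o$ and set $z^o=\lambda(w)$, $z^{1-o}=0$. The new state is in $C$ by Lemma~\ref{LmmWords}(i). The other instructions preserve $C$ by construction.

For a learner $\sigma$ in $\Pi^*$, put $\delta_l=\Reg_\sigma(2^{l+1})/2^l$. The key point is that a wrong answer costs a fixed multiple of $c_w$, however long it takes to discover that it is wrong.

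\begin{lemma}\label{LmmKey}
There is an integer $\kappa$ with the following property. For every learner $\sigma$ in $\Pi^*$, every oracle that computes $\sigma$ also computes a function $J:\Sigma^*\times\N\to\{0,1\}$ such that
\[
w\in B_{J(w,s)}\quad\Longrightarrow\quad\kappa\sum_{l\ge s}\delta_l\ge c_w .
\]
\end{lemma}

\begin{proof}
Let $\eta=\sum_{l\ge s}\delta_l$. The adversary plays $2^s$ zeros and $2^s$ ones, and then executes a fixed program. We consider the run of expected states $\E X_0,\E X_1,\dots$. By Lemma~\ref{LmmRun} and convexity, its violation is at most $80\eta$. The state $\E X_p$ depends only on $s$ and the first $p$ instructions, and it is computable from $\sigma$.

The program begins with \textsc{start}, appends the letters of $w$, and then applies \textsc{commit}. Let $z^0,z^1$ be the expected register contents at this point. Compute $\psi_w(z^0)$ and $\psi_w(z^1)$ to within $c_w/8$, and let $o=J(w,s)$ be the index of a larger approximation.

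To prove the implication, we may assume $\eta<\infty$. Choose an integer $\kappa_0$, depending only on $\M^*$, such that in a step with violation $\epsilon$ every equation of the instruction holds up to $\kappa_0\epsilon$. Put $\kappa_1=320\kappa_0$. By Lemma~\ref{LmmWords}(ii), an error in $q$ is amplified by a factor of at most $4$, so $\|z^0+z^1-\lambda(w)\|\le\kappa_1\eta$. Hence $\psi_w(z^0)+\psi_w(z^1)\ge c_w-16\kappa_1\eta$, and the choice of $o$ gives
\begin{equation}\label{EqCommitted}
\psi_w(z^o)\ge c_w/4-8\kappa_1\eta .
\end{equation}

Now suppose that $w\in B_o$. Continue the program by repeating the test $\pi_{\psi_w}$ on the register $z^o$ forever. This does not affect the earlier states. Let $z^o_{(n)}$ be the expected content of that register before the $n$th repetition. The total violation is finite, so the violation of the $n$th repetition tends to $0$. By Lemma~\ref{LmmTester}(ii),
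\[
\limsup_{n\to\infty}\psi_w(z^o_{(n)})\le0 .
\]
Every instruction after \textsc{commit} copies the register, so $\|z^o_{(n)}-z^o\|\le\kappa_1\eta$ for all $n$. Therefore $\psi_w(z^o)\le16\kappa_1\eta$. Together with \eqref{EqCommitted}, this gives $c_w\le96\kappa_1\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Since $\M^*$ is safe, Proposition~\ref{PrpTracking} gives a learner with regret $O(\sqrt T)$. Suppose that $\sigma$ is computable and that $\sum_T\Reg_\sigma(T)/T^2<\infty$. The terms with $2^{l+1}\le T<2^{l+2}$ sum to at least $\delta_l/8$, so $\sum_l\delta_l<\infty$. The reals $\delta_l$ are uniformly computable. We can thus compute rationals $\beta_l$ with $\kappa\delta_l\le\beta_l\le\kappa\delta_l+2^{-l}$.

Apply Lemma~\ref{LmmDiagonal}(i) to $\beta$ and to the computable function $J$ of Lemma~\ref{LmmKey}. We obtain $w$ and $s$ with $w\in B_{J(w,s)}$ and $\kappa\sum_{l\ge s}\delta_l<c_w$, contradicting Lemma~\ref{LmmKey}.
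\end{proof}

\begin{remark}
The proof only uses outcome sequences that are fixed in advance. So the lower bound remains true if the supremum defining $\Reg_\sigma$ is restricted to such sequences.
\end{remark}

\subsection{A Matching Algorithm for Every Learnable Problem}

In this subsection, $G$ is an arbitrary criterion. We first transfer good behaviour over long horizons to short ones.

\begin{lemma}\label{LmmGuide}
For every learner $\sigma$ and every $n\ge1$, there is a learner $\sigma'$ such that $\Reg_{\sigma'}(T)\le\Reg_\sigma(nT)/n+\Gamma\sqrt{2T}$ for all $T$.
\end{lemma}

\begin{proof}
The learner $\sigma'$ privately simulates $n$ rounds of $\sigma$ in each real round. Let $N'_t$ be the count table of the first $nt$ simulated rounds, divided by $n$, and let $Z_t=N_t-N'_t$. Regard $Z_t$ as a zero-sum game in which the row player minimizes. In round $t+1$, the real action is drawn from an optimal mixed strategy of the row player. The $n$ simulated outcomes are drawn independently from an optimal mixed strategy of the column player.

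Given the past, the expectation of $\langle Z_t,N_{t+1}-N_t\rangle$ is at most the value of this game, and that of $\langle Z_t,N'_{t+1}-N'_t\rangle$ is at least the value. Both increments lie in the probability simplex, which has diameter at most $\sqrt2$. Hence $\E|Z_{t+1}|^2\le\E|Z_t|^2+2$, and so $\E|Z_t|\le\sqrt{2t}$.

The simulation is a play of $\sigma$ against a randomized adversary, namely one that runs the real game internally. By homogeneity, $\E\,G(N'_t)\le\Reg_\sigma(nt)/n$. The claim follows from $G(N_t)\le G(N'_t)+\Gamma|Z_t|$.
\end{proof}

\begin{corollary}\label{CrlSqrt}
If $G$ is learnable, then some learner satisfies $\Reg_\sigma(T)\le\Gamma\sqrt{2T}$ for all $T$. Moreover, given $n$, one can compute an $n$-round learner $\sigma_n$ with rational probabilities such that $\Reg_{\sigma_n}(T)<\Gamma\sqrt{2T}+1$ for all $T\le n$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{LmmGuide} to a learner with sublinear regret, let $n\to\infty$, and take a limit point. For the second claim, $n$-round learners with rational probabilities are dense, so a suitable one exists. The required strict inequalities can be verified in finite time when they hold, so an exhaustive search finds one.
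\end{proof}

The learners $\sigma_n$ need not be compatible with one another. Switching to a new one at time $t$ may cost order $t$, which is why restarting at powers of two is not enough. We spread this cost over many possible times.

\begin{theorem}\label{ThmUpper}
Let $r:\N\to\N$ be computable and non-decreasing with $\sum_{T\ge1}r(T)/T^2=\infty$. For every learnable criterion, there is a computable learner with
\[
\Reg_\sigma(T)\le\Gamma\sqrt{2T}+1+\Gamma\,r(T)\qquad\text{for all }T.
\]
\end{theorem}

\begin{proof}
We may set $r(0)=0$. Let $p_t=(r(t)-r(t-1))/t$ and $s_T=\sum_{1\le t\le T}p_t$. Summation by parts gives
\[
s_T=\frac{r(T)}T+\sum_{1\le t<T}\frac{r(t)}{t(t+1)}\longrightarrow\infty .
\]
Draw $\theta$ uniformly from $[0,1)$. The learner \emph{restarts} at time $0$, and after each round $t$ with $\lfloor s_t+\theta\rfloor>\lfloor s_{t-1}+\theta\rfloor$. The latter event has probability at most $p_t$, and it is almost surely decided by finitely many bits of $\theta$. At a restart at time $\tau$, the learner computes $n$ with $s_{\tau+n}\ge s_\tau+1$ and begins a fresh copy of $\sigma_n$. The next restart comes within $n$ rounds. This defines a computable learner.

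Fix $T\ge1$, and let $\tau$ be the last restart time before $T$. Then $\tau$ depends only on $\theta$, and
\[
G(N_T)\le G(N_T-N_\tau)+\Gamma\tau,\qquad \E\tau\le\sum_{1\le t<T}t\,p_t\le r(T).
\]
Conditionally on $\theta$ and the first $\tau$ rounds, the current copy of $\sigma_n$ plays $T-\tau\le n$ rounds against some adversary. Hence $\E\,G(N_T-N_\tau)\le\Gamma\sqrt{2T}+1$. The resulting bound is non-decreasing in $T$, so it also bounds $\Reg_\sigma(T)$.
\end{proof}

The algorithm is uniform in the loss tables and never has to decide whether the problem is learnable. Combining Theorems~\ref{ThmLower} and~\ref{ThmUpper} gives the exact threshold.

\begin{corollary}\label{CrlThreshold}
Let $r:\N\to\N$ be computable and non-decreasing with $r(T)\ge\sqrt T$. The following are equivalent.
\begin{enumerate}[(i)]
\item Every learnable finite problem has a computable learner with regret $O(r(T))$.
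\item The problem $\Pi^*$ has a computable learner with regret $O(r(T))$.
\item $\sum_{T\ge1}r(T)/T^2=\infty$.
\end{enumerate}
\end{corollary}

\subsection{Fast Learners and Completions of Arithmetic}

We next identify the uncomputable information that fast learning requires.

\begin{theorem}\label{ThmOracle}
For an oracle $O\subseteq\N$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every learnable finite problem, $O$ computes a learner with regret $O(\sqrt T)$.
\item For some $\varepsilon>0$, $O$ computes a learner for $\Pi^*$ with regret $O(T/(\log T)^{1+\varepsilon})$.
\item $O$ computes a complete consistent extension of PA.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), with $\varepsilon$ rational. Then $\delta_l=O(l^{-1-\varepsilon})$, so there is a computable function $s(w)$ with $\kappa\sum_{l\ge s(w)}\delta_l<c_w$. By Lemma~\ref{LmmKey}, $w\notin B_{J(w,s(w))}$ for all $w$. By Lemma~\ref{LmmDiagonal}(ii), the set $\{\chi:J(w_\chi,s(w_\chi))=1\}$ contains every provable and no refutable sentence. The oracle computes this set, so Theorem~\ref{ThmPA} gives (iii).

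Assume (iii), and fix a learnable problem. Encode a learner by interleaving binary expansions of its countably many probabilities. Consider the equations defining a learner, together with the inequalities $\E\,G(N_t)\le\Gamma\sqrt{2t}$ for all $t$ and all deterministic $t$-round adversaries. The failure of any of them can be detected from finitely many bits. So the codes satisfying all of them are the infinite paths of a computable binary tree. This tree is infinite by Corollary~\ref{CrlSqrt}, and the oracle computes a path by Theorem~\ref{ThmPA}.
\end{proof}

\subsection{Uncomputability in Blackwell Approachability}

Both rates in Theorem~\ref{ThmBlackwell} fail for algorithms. We begin with the expected distance.

\begin{corollary}\label{CrlPolytopes}
There are a finite game with two outcomes and an approachable union $S$ of four rational polytopes such that no computable learner guarantees $\E\dist(\bar g_T,S)=O((\log T)^{-1-\varepsilon})$ uniformly over adversaries, for any $\varepsilon>0$. In contrast, for every approachable compact semialgebraic set defined over $\Q$, some computable learner guarantees expected distance $O(1/\log T)$.
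\end{corollary}

\begin{proof}
In $\Pi^*$, let $g(a,y)$ be the basis vector indexed by $(a,y)$, so that $\bar g_T=N_T/T$. On the probability simplex we have $G=\min_i(\Phi-\mu_i)\ge0$. Its zero set $S$ is the union of the four polytopes $\{\Phi\le\mu_i\}$, each of which is non-empty by Lemma~\ref{LmmSlack}. By Hoffman's bound \cite{Hof52}, the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $G$ is also Lipschitz, $\dist(\bar g_T,S)$ and $R_T/T$ agree up to constant factors. The bound $R_T=O(1+|\Delta_T|)$ from Proposition~\ref{PrpTracking} and Azuma's inequality show that $S$ is approachable. Theorem~\ref{ThmLower} gives the first claim.

For the second claim, $G(N)=\min_{z\in S}\big|\sum_{a,y}N(a,y)(g(a,y)-z)\big|$ is a learnable criterion, computable by Tarski's decision procedure, and $G(N_T)=T\dist(\bar g_T,S)$. Apply Theorem~\ref{ThmUpper} with $r(T)$ of order $T/\log T$.
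\end{proof}

Random restarts control the distance at each fixed time, but not along the whole play. For the latter, no computable rate survives.

\begin{theorem}\label{ThmModulus}
There are a finite game with two outcomes and an approachable compact semialgebraic set $S$, defined over $\Q$, such that no computable learner approaches $S$ with a computable modulus.
\end{theorem}

\begin{proof}
List the sentences of PA as $\chi_1,\chi_2,\dots$. Let $\mathcal C$ be the set of numbers $\sum_i2x_i3^{-i}$, where $x_i\in\{0,1\}$ equals $1$ whenever $\chi_i$ is provable and $0$ whenever $\chi_i$ is refutable. This set is non-empty, compact and nowhere dense. By compactness, we can enumerate all rational intervals $[\beta_i,\beta'_i]$, $i\ge1$, that have positive length and miss $\mathcal C$. Let $I_i$ be the middle third of the $i$th interval. Let $E$ consist of the linear forms $\psi_i$ on $\R^3$ with $\psi_i(1,\alpha,\alpha^2)=(\alpha-\beta_i)(\beta'_i-\alpha)$.

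Let $\M$ consist of one register $z\in\R^3$ and a tester for $E$. We use the actions of $\Pi_\M$, with $\bar g_T=(n_0,n_1,U,V)/T$. Let $Z$ denote the $z$-register in block $0$ of $U$. Define $S$ as the set of points $(n_0,n_1,U,V)$ of the cube with
\[
\Phi=m,\qquad Z_1=n_0,\qquad Z_2^2=Z_1Z_3 .
\]
For any $\alpha\in\mathcal C$, the set $\{(1,\alpha,\alpha^2)\}\times\mathcal T$ witnesses that $\M$ is safe. For the corresponding learner in Proposition~\ref{PrpTracking}, the point $(\tilde n_0,\tilde n_1,\tilde n_0u,\tilde n_1v)/(T+2)$ always lies in $S$. By \eqref{EqIdeal} and Azuma's inequality, $S$ is approachable.

Suppose that a computable learner approaches $S$ with a computable modulus. Against the outcomes $0101\cdots$, let $z_{(n)}=Z/n$ at time $2n$, and let $\alpha_n$ be its second coordinate. This random sequence is bounded, and $|\alpha_{n+1}-\alpha_n|\le40D/n$.

Assume that $\alpha_n\in I_i$ and that the adversary starts to execute $\pi_{\psi_i}$ at time $2n$. Suppose that $\dist(\bar g_T,S)<\eta$ at time $2n$ and at all checkpoints of this program. Then $\|z_{(n)}-(1,\alpha_n,\alpha_n^2)\|=O(\eta)$, and by Lemma~\ref{LmmRun} the run has violation $O(\eta)$. Lemma~\ref{LmmTester}(ii) gives
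\[
\tfrac29(\beta'_i-\beta_i)^2\le\psi_i(1,\alpha_n,\alpha_n^2)=O(\eta),
\]
with constants that are computable from $i$ and independent of $n$. So we can compute a rational $\eta_i>0$ such that the distance is at least $\eta_i$ at one of these times.

Compute $n_i$ with $2n_i\ge T_\varepsilon$ for $\varepsilon=\min\{\eta_i,2^{-i-1}\}$, and with $40D/n_i$ smaller than the length of $I_i$. Consider the adversary that alternates until the first $n\ge n_i$ with $\alpha_n\in I_i$, and then executes $\pi_{\psi_i}$. The modulus shows that such an $n$ exists with probability at most $2^{-i-1}$. This probability is the same against the adversary that alternates forever. Against that adversary, the following event therefore has probability at least $1/2$: for every $i$, the sequence $(\alpha_n)_{n\ge n_i}$ stays on one side of $I_i$.

Every open interval contains some $I_i$, so on this event $\alpha_n$ converges to a limit $\alpha$. Every point outside $\mathcal C$ is interior to some $I_i$, so $\alpha\in\mathcal C$. Reading $\alpha_{n_i}$ reveals on which side of $I_i$ the limit lies. The play thus computes $\alpha$, and hence its digits $x_i$, which separate the provable from the refutable sentences. Sampling the play with fair coins, we obtain such a separation with positive probability. This contradicts Theorem~\ref{ThmPA}.
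\end{proof}

\section{Conclusion and Open Questions}\label{SctConclusion}

The phenomenon of Rabin and Jones has a quantitative counterpart in finite online learning. For the largest of several losses and an unknown horizon, a learnable problem always has both a strategy with regret $O(\sqrt T)$ and an algorithm with sublinear regret. The algorithm may have to be almost as slow as $T/\log T$, and divergence of $\sum_Tr(T)/T^2$ describes exactly what can be promised in general. Since $\Pi^*$ is a fixed table, no change of representation removes the obstacle.

The table $\Pi^*$ is obtained effectively but is very large, because it contains Diophantine definitions. Our lower bounds do not concern a single additive loss, nor the mistake-bound models of \cite{Car21}. We close with some questions.
\begin{itemize}
\item How many losses are needed? In particular, does every learnable problem with two losses have a computable learner with regret $O(\sqrt T)$?
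\item Does Theorem~\ref{ThmModulus} hold for a finite union of rational polytopes?
\item The algorithm of Theorem~\ref{ThmUpper} uses exhaustive search. Which regret bounds can be attained on all learnable finite problems in time polynomial in the number of rounds?
\item What replaces the series test when the learner observes only partial feedback?
\end{itemize}

\appendix
\section{Diophantine Sets and Completions of Arithmetic}\label{AppFacts}

We use two classical results from computability theory.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see \cite{Mat93}]\label{ThmMRDP}
For every recursively enumerable set $X\subseteq\Z^n$, there are $n'\ge n$ and $p\in\Z[x_1,\dots,x_{n'}]$ such that $X$ is the projection of $\{x\in\Z^{n'}:p(x)=0\}$ onto the first $n$ coordinates.
\end{theorem}

The usual formulation is over $\N$. The version over $\Z$ follows by writing integers as differences of natural numbers and natural numbers as sums of four squares.

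\begin{theorem}[\cite{Sco62,JS72}; see also \cite{Soa16}]\label{ThmPA}
For an oracle, the following are equivalent.
\begin{enumerate}[(i)]
\item It computes a complete consistent extension of PA.
\item It computes a set containing every sentence provable in PA and no sentence refutable in PA.
\item It computes an infinite path through every infinite computable binary tree.
\end{enumerate}
The oracles with these properties form a null set for the fair coin measure on $\{0,1\}^\N$.
\end{theorem}

\end{document}
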